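# THE BACKWARD STEP RECOVERS THE SIGNAL WHEN THE ATOMIC NORM BOUND IS TOO LARGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Atomic norm constrained least squares requires a bound on the norm of the unknown signal. When the bound is too large, the problem can have a continuum of minimizers, and convergence of the objective does not imply recovery. We ask which minimizer the forward-backward algorithm of Rao, Shah, Wright, and Nowak selects. For sparse vectors, overlapping groups, and low-rank matrices, we show that it selects the true signal under a one-sided restricted eigenvalue condition. Convergence is linear, the basis stays proportional in size to the complexity of the signal, and no coefficients need to be refitted. For Gaussian measurements of vectors or matrices, the error falls to the order of the noise and stays there, with no stopping rule and even with no constraint. Finally, we show that the backward step cannot be omitted. With a nuclear norm bound only 10% too large, the forward scheme can converge to the wrong matrix under arbitrarily strong restricted isometry conditions.

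Index Terms— Atomic Norm, Frank-Wolfe, Matching Pursuit, Implicit Regularization, Compressed Sensing

## 1. INTRODUCTION

A signal made of a few atoms can be reconstructed by minimizing a least-squares loss over an atomic norm ball [1]. The Frank-Wolfe method solves this problem by adding one atom at a time [2]. Rao et al. [3] appended a *backward step*, which deletes an atom if doing so costs at most a fixed fraction of the latest gain. They proved that the $1/T$ rate for the objective is preserved.

The sparse and group sparse experiments in [3] inflate the radius by a factor $1.1$, and [4, Table II] reports little loss of accuracy at a factor $16$. In this regime the convex program does not determine the signal. Even without noise, adding any short vector in the kernel of the measurement map gives another minimizer. Good reconstructions must therefore be a property of the algorithm. *Which minimizer does it choose, and does the backward step affect the choice?*

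For the forward scheme in an oversized $\ell_1$ ball, Cherfaoui et al. [5] prove recovery under coherence-type conditions that prevent any wrong atom from being selected. At infinite radius the scheme becomes matching pursuit. That method can fail under a null space property [6], and the rates proved for it in [7] are slower than those of the lasso.

Recovery guarantees for forward-backward selection begin with Zhang [8]. His method, its extensions [9, 10], and local search for matrices [11] reoptimize over the basis at every iteration. Thresholding methods such as [12, 13] avoid this cost but take the sparsity as input. Linearly convergent Frank-Wolfe variants for matrices [14, 15] control the objective, which does not distinguish among minimizers.

In this paper, we show that a line search and a single deletion per iteration suffice, for any radius that overshoots by at least a fixed factor. Wrong atoms may enter, but they cannot accumulate. For vectors and matrices, this gives recovery from an optimal order of Gaussian measurements, without refitting and without knowledge of the sparsity, rank, or noise level. We also construct matrix problems, with the factor $1.1$ of [3], on which removing the backward step makes the limit wrong.

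The idea of bounding the basis size when a deletion is refused comes from [8]. That argument relies on the gradient vanishing on the basis, which fails without refitting. We instead sum the deletion tests, so that their gradient terms combine into the curvature of the loss along the error.

## 2. NOTATIONS AND PROBLEM SETUP

Let $\mathcal A$ be a compact, symmetric set of unit vectors spanning $\mathbb R^p$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_{\mathcal A}$ for the norm with unit ball $\mathrm{conv}\,\mathcal A$, and $\|g\|_{\mathcal A}^*=\max_{a\in\mathcal A}\langle g,a\rangle$ for its dual. The set of linear combinations of at most $k$ atoms is $\Sigma_k$.

We observe $y=\Phi x^\star+w\in\mathbb R^m$ and consider
$$\min_x\ f(x):=\tfrac12\|y-\Phi x\|^2\quad\text{subject to}\quad\|x\|_{\mathcal A}\le\tau,\tag{1}$$
where $0<\tau\le\infty$. The slack in the bound is measured by a number $\theta\in(0,1]$ with
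$$\|x^\star\|_{\mathcal A}\le(1-\theta)\tau.\tag{2}$$
Thus $\theta=1/11$ covers every $\tau\ge1.1\|x^\star\|_{\mathcal A}$. For $\tau=\infty$, condition (2) is void.

Scaling $\Phi$ and $y$ together does not change the iterates below. In Section 4 we therefore assume $\|\Phi a\|\le1$ for all atoms, so that $\|\Phi h\|\le\|h\|_{\mathcal A}$ for all $h$.

Section 3 states the algorithm, and Section 4 proves the recovery theorems. Section 5 applies them and gives the counterexample for the forward scheme. Section 6 lists open questions.

## 3. ALGORITHM

The effect of a deletion depends on how the iterate is written. We fix a family of *admissible* representations $x=\sum_{i=1}^kc_ia_i$, with $c_i>0$, that contains the empty sum and has two properties:

- Deleting a term gives an admissible representation and does not increase the atomic norm.
- If $x$ has an admissible representation with $k$ terms, then any nonnegative combination of $x$ and one atom has one with at most $k+1$ terms.

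For the $\ell_1$ norm we use one term per nonzero coordinate. For the nuclear norm we use the singular value decomposition (SVD), as in [4]. Groups are treated in Section 5.1.

**Algorithm 1** Forward-backward algorithm [3]

1. **Input:** $\tau$ and $\eta\in(0,1)$. Set $x_0=0$, or $x_0=\tau a_0$ for an atom $a_0$ if $\tau<\infty$.
2. **Forward step.** Choose $a'\in\arg\min_{a\in\mathcal A}\langle\nabla f(x_t),a\rangle$. Let $\tilde x$ minimize $f$ on the segment $[x_t,\tau a']$, or on the ray $x_t+\mathbb R_+a'$ if $\tau=\infty$. Put $G_t=f(x_t)-f(\tilde x)$.
3. Write $\tilde x=\sum_ic_ia_i$ admissibly, with at most one more term than $x_t$.
4. **Backward step.** Choose $i$ to minimize $f(\tilde x-c_ia_i)$, and put $\bar x=\tilde x-c_ia_i$.
5. **Optional.** Replace $\bar x$ by any feasible, admissibly represented point with no more terms and no larger loss.
6. If $f(\bar x)-f(\tilde x)\le\eta G_t$, set $x_{t+1}=\bar x$. Otherwise set $x_{t+1}=\tilde x$. Increase $t$ and return to Step 2.

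As in the experiments of [3], there is no reoptimization in the forward step. We call the algorithm *plain* if Step 5 is skipped as well. If $\tilde x=0$ there is no deletion, and if $\nabla f(x_t)=0$ the iterate is held fixed. All iterates are feasible, and
$$f(x_{t+1})\le f(x_t)-(1-\eta)G_t.\tag{3}$$

## 4. ANALYSIS

The structure of the atoms enters through one definition.

**Definition.** The signal $x^\star$ has *order* $s\ge1$ if $x^\star\in\Sigma_s$ and the following holds. For every admissible $x=\sum_ic_ia_i$, with $h=x-x^\star$, there is a set $W$ containing all but at most $s$ of the indices such that
$$\sum_{i\in W}c_i^2\le\|h\|^2,\qquad\Big\|h-\sum_{i\in W}c_ia_i\Big\|_{\mathcal A}\le\sqrt s\,\|h\|.\tag{4}$$

We show in Section 5.1 that an $s$-sparse vector has order $s$ and a matrix of rank $r$ has order $8r$.

**Theorem 4.1.** *Let $x^\star$ have order $s$ and satisfy (2). For $\mu\in(\frac12,1]$, put*
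$$\kappa=1-\frac1{2\mu},\qquad\Lambda=\Big\lceil\frac{21}{\eta\kappa\theta^2}\Big\rceil,\qquad K=\Lambda s.$$
*Assume that $\|\Phi h\|^2\ge\mu\|h\|^2$ on $\Sigma_{2K}$. Let $\nu\le\|w\|$ be the least number such that $|\langle w,\Phi h\rangle|\le\nu\|\Phi h\|$ on $\Sigma_{2K}$. Let $T\le\infty$ be the first $t$ with $\|\Phi(x_t-x^\star)\|\le3\sqrt\Lambda\,\nu$.*

*Then $x_t$ has at most $K$ terms for all $t\le T$, and*
$$\|x_t-x^\star\|\le3\exp\Big(-\frac{(1-\eta)\theta^2t}{100K}\Big)\|\Phi(x_0-x^\star)\|\qquad(t<T).$$
*If $T<\infty$, then $\|x_T-x^\star\|\le5\sqrt\Lambda\,\nu$. In particular, $x_t\to x^\star$ linearly when $w=0$.*

No upper restricted eigenvalue is assumed beyond the normalization of single atoms. We have not optimized the constants.

The proof uses two lemmas. Write
$$g_t=\nabla f(x_t),\quad\lambda_t=\|g_t\|_{\mathcal A}^*,\quad\tilde g=\nabla f(\tilde x),\quad\tilde\lambda=\|\tilde g\|_{\mathcal A}^*.$$
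The first lemma is a form of the familiar estimate for an interior solution [16].

**Lemma 4.2.** *We always have $\tilde\lambda\le\lambda_t+\sqrt{2G_t}$. Suppose that $\tau=\infty$, or else that $\lambda_t\le4\tau$ and $\langle g_t,x_t-z\rangle\ge0$ for some $z$ with $\|z\|_{\mathcal A}\le(1-\theta)\tau$. Then*
$$G_t\ge\theta^2\lambda_t^2/8,\qquad\theta\lambda_t\|\tilde x-x_t\|_{\mathcal A}\le4G_t.\tag{5}$$

*Proof.* The line search gives $\langle\tilde g,x_t-\tilde x\rangle\ge0$. Hence $G_t\ge\frac12\|\Phi(\tilde x-x_t)\|^2$, and the first claim follows.

If $\tau=\infty$ and $\lambda_t>0$, the step length is $\beta=\lambda_t/\|\Phi a'\|^2\ge\lambda_t$ and $G_t=\beta\lambda_t/2$. This gives (5).

For finite $\tau$, put $v=\tau a'-x_t$ and $D=-\langle g_t,v\rangle$. Then $\|\Phi v\|\le\|v\|_{\mathcal A}\le2\tau$, and
$$2\tau\lambda_t\ge D\ge\tau\lambda_t+\langle g_t,z\rangle\ge\theta\tau\lambda_t.$$
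The point $x_t+\gamma v$ gains $\gamma D-\gamma^2\|\Phi v\|^2/2$. The trial value $\gamma=\theta\lambda_t/(4\tau)$ gives the first inequality in (5). The optimal value $\gamma_t$ satisfies $\gamma_t\|\Phi v\|^2\le D$, so
$$\gamma_tD/2\le G_t\le\gamma_tD.\tag{6}$$
The second inequality in (5) follows. □

**Lemma 4.3.** *Under the hypotheses of Theorem 4.1, suppose that $x_t$ has at most $K$ terms, that $G_t\ge\theta^2\lambda_t^2/8>0$, and that $\nu\le\sqrt s\,\lambda_t$. Then $x_{t+1}$ has at most $K$ terms.*

*Proof.* Let $\tilde x$ have $k\le K+1$ terms. We may assume that the deletion is refused. Then every term satisfies
$$\eta G_t<f(\tilde x-c_ia_i)-f(\tilde x)\le-c_i\langle\tilde g,a_i\rangle+\tfrac12c_i^2.$$
Put $h=\tilde x-x^\star\in\Sigma_{2K}$ and $u=\|\Phi h\|$, so that $\langle\tilde g,h\rangle\ge u^2-\nu u$. Summing over the set $W$ in (4), we obtain
$$\begin{aligned}\eta(k-s)G_t&\le-\langle\tilde g,h\rangle+\Big\langle\tilde g,\,h-\sum_{i\in W}c_ia_i\Big\rangle+\tfrac12\|h\|^2\\&\le-\kappa u^2+(\nu+\sqrt{2s}\,\tilde\lambda)u\\&\le\frac{(\nu+\sqrt{2s}\,\tilde\lambda)^2}{4\kappa}.\end{aligned}$$
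By assumption and Lemma 4.2, $\lambda_t\le2\sqrt{2G_t}/\theta$ and $\tilde\lambda\le3\sqrt{2G_t}/\theta$. The last numerator is therefore at most $(2\sqrt2+6)^2sG_t/\theta^2<80sG_t/\theta^2$. Hence $k<s+20s/(\eta\kappa\theta^2)\le K$. □

*Proof of Theorem 4.1.* Put $h_t=x_t-x^\star$ and $u_t=\|\Phi h_t\|$. Note that $\Lambda\ge42$. Whenever $x_t$ has at most $K$ terms, (4) gives $\|h_t\|_{\mathcal A}\le(\sqrt K+\sqrt s)\|h_t\|$. Since $u_t^2-\nu u_t\le\langle g_t,h_t\rangle\le\lambda_t\|h_t\|_{\mathcal A}$, it follows that
$$\|h_t\|_{\mathcal A}\le2\sqrt K\,u_t,\qquad u_t\le\nu+2\sqrt K\,\lambda_t.\tag{7}$$

Suppose also that $t<T$. Then $u_t>4\nu$, so $\langle g_t,h_t\rangle>0$ and
$$\frac{\nu}{\sqrt s}\le\frac{3u_t}{8\sqrt K}\le\lambda_t\le u_t+\nu\le4\tau.$$
Lemma 4.2 applies with $z=x^\star$, and then Lemma 4.3 applies. The bound on the number of terms follows by induction.

For $t<T$, the difference $\Delta_t=f(x_t)-f(x^\star)=\frac12u_t^2-\langle w,\Phi h_t\rangle$ lies between $u_t^2/4$ and $3u_t^2/4$. Thus
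$$G_t\ge\frac{9\theta^2u_t^2}{512K}\ge\frac{\theta^2\Delta_t}{50K}.$$
By (3), $u_t^2\le3u_0^2\exp(-(1-\eta)\theta^2t/(50K))$ for $t<T$. Both error bounds follow from $\|h_t\|\le\sqrt2\,u_t$. □

After time $T$ the algorithm may fit the noise, and its basis may grow. The next theorem shows that the error nevertheless stays small. Its second hypothesis is the quotient property used by Wojtaszczyk [17] for $\ell_1$ minimization.

**Theorem 4.4.** *In Theorem 4.1, let the algorithm be plain. Suppose there are $k\ge K$ and $q>0$ such that, for all $h\in\mathbb R^p$ and $v\in\mathbb R^m$,*
$$\|h\|\le2\|\Phi h\|+\|h\|_{\mathcal A}/\sqrt k,\qquad\|v\|\le\sqrt q\,\|\Phi^Tv\|_{\mathcal A}^*.\tag{8}$$
*Then $\|x_t-x^\star\|\le C(1+\sqrt{q/k})\|w\|$ for all $t\ge T$, where $C$ depends only on $\eta,\theta,\mu$.*

*Proof.* The residual $R_t=\|y-\Phi x_t\|$ is nonincreasing, so $R_t$ and $\|\Phi h_t\|$ are at most $C\|w\|$ for $t\ge T$. By (8), it suffices to prove
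$$\|h_t\|_{\mathcal A}\le C(\sqrt K+\sqrt q)\|w\|.\tag{9}$$
If $\theta\tau<2\sqrt q\|w\|$, this follows from $\|h_t\|_{\mathcal A}\le2\tau$.

Otherwise, duality and (8) give $z$ with $\Phi z=y$ and $\|z-x^\star\|_{\mathcal A}\le\sqrt q\|w\|\le\theta\tau/2$. We have $\langle g_t,x_t-z\rangle=R_t^2$ and $\lambda_t\le R_t\le2\tau$. Hence (5) holds at every iteration with $\theta/2$ in place of $\theta$.

A deleted coefficient $c$ satisfies $c^2/4\le c\tilde\lambda+G_t$, because $\|\Phi a\|^2\ge\frac12$ for every atom. Thus $c\le4\tilde\lambda+2\sqrt{G_t}\le C\sqrt{G_t}$. Combining this with (5) and (3) gives
$$\lambda_t\|x_{t+1}-x_t\|_{\mathcal A}\le CG_t\le CR_t(R_t-R_{t+1}).$$
Since $\lambda_t\ge R_t/\sqrt q$, the atomic lengths of all steps after $T$ sum to at most $C\sqrt q\,R_T$. Together with (7) at time $T$, this proves (9). □

## 5. APPLICATIONS AND RESULTS

### 5.1. Sparse, Group Sparse, and Low-Rank Signals

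**Groups.** Let a family of possibly overlapping groups cover the coordinates, and let the atoms be the unit vectors supported in one group. This gives the latent group lasso norm considered in [3]. Singleton groups give the $\ell_1$ norm.

Call a representation admissible if its terms have disjoint supports and are assigned to distinct groups. When a group is selected, we collect all its coordinates in one term and remove them from the other terms. Setting coordinates to zero does not increase the norm, so both properties in Section 3 hold. With overlaps, the coefficient sum may exceed $\tau$, although the atomic norm does not.

If at most $s$ groups meet the support of $x^\star$, then $x^\star$ has order $s$. Indeed, let $W$ index the terms that avoid this support. Their sum is a coordinate restriction of $h$, which gives the first inequality in (4). The rest of $h$ is supported in those $s$ groups. Splitting it into $s$ disjoint pieces and applying Cauchy-Schwarz gives the second. For parent-child pairs in a binary wavelet tree, $s$ is at most three times the number of nonzero coefficients.

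**Matrices.** Let the atoms be the rank-one matrices of unit norm, with SVDs as the admissible representations. For $x^\star$ of rank at most $r$, let $W$ omit the $r$ largest singular values of $x$. The Eckart-Young theorem gives $\sum_Wc_i^2\le\|h\|^2$. The matrix $h-\sum_Wc_ia_i$ has rank at most $2r$ and Frobenius norm at most $2\|h\|$. Hence $x^\star$ has order $8r$.

For fixed $\eta,\theta,\mu$ and no noise, Theorem 4.1 thus reduces the error by a factor $\varepsilon$ with $O(r\log(1/\varepsilon))$ leading singular vector computations. All iterates have rank $O(r)$. Neither bound depends on the singular values of $x^\star$.

**Random noise.** Take the $\ell_1$ norm, $\tau=\infty$, $\theta=1$, and $w\sim N(0,\sigma^2I)$ in Theorem 4.1. With probability at least $1-2/p$,
$$\nu\le2\sqrt K\,\|\Phi^Tw\|_\infty\le4\sigma\sqrt{K\log p}.$$
Stop as soon as $\lambda_t\le4\sigma\sqrt{\Lambda\log p}$, a rule that does not involve $s$. The algorithm stops by (3) and (5), and Lemma 4.3 applies until then. By (7), the output has error at most $17\Lambda\sigma\sqrt{s\log p}$. Matching pursuit with deletions therefore attains the lasso rate, which [7] obtains by refitting.

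### 5.2. Gaussian Measurements without a Stopping Rule

Put $k_0=m/\log(ep/m)$ for the $\ell_1$ norm. For the nuclear norm on $n\times n$ matrices, where $p=n^2$, put $k_0=m/n$. Let $E_r(x)=\min_{z\in\Sigma_r}\|x-z\|_{\mathcal A}$.

**Corollary 5.1.** *There are $c,C>0$, depending only on $\eta$ and $\theta$, with the following property. Let $m\le cp$, and let $\Phi$ have independent $N(0,1/m)$ entries. With probability at least $1-2e^{-cm}$, the plain algorithm applied to $y=\Phi x+w$ satisfies*
$$\|x_t-x\|\le C\Big(e^{-ct/r}\|x_0-x\|+\|w\|+\frac{E_r(x)}{\sqrt r}\Big).$$
*This holds simultaneously for all $x$, $w$, and $t$, all integers $1\le r\le ck_0$, and all $\tau\le\infty$ for which $x$ satisfies (2).*

*Proof.* Let $B_k=\{z:\|z\|\le1,\ \|z\|_{\mathcal A}\le\sqrt k\}$, and let $\omega(k)$ be its Gaussian width. For vectors, $\omega(k)^2\asymp k\log(ep/k)$ when $1\le k\le p$ [18]. For matrices, $\omega(k)^2\asymp kn$ when $1\le k\le n$. Here the upper bound follows from $\mathbb E\|Z\|_{\rm op}\le2\sqrt n$ for a standard Gaussian matrix $Z$, and the lower bound from testing with $\sqrt{k/n}\,Z/\|Z\|$.

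For $\Gamma=\sqrt m\,\Phi$, the matrix deviation and two-sided Chevet inequalities [19, Chapters 9 and 11] state that
$$\mathbb E\sup_{z\in B_k}\big|\|\Gamma z\|-\sqrt m\|z\|\big|\le C\omega(k),\qquad\mathbb E\sup_{\|v\|=1}\Big|\sup_{z\in B_q}\langle v,\Gamma z\rangle-\omega(q)\Big|\le C\sqrt m.$$
Both suprema are 1-Lipschitz functions of $\Gamma$. Take $k$ to be a small constant multiple of $k_0$ and $q$ a large one. We may assume $k\ge1$. Gaussian concentration gives, with the stated probability and for all $h$ and $v$,
$$\big|\|\Phi h\|-\|h\|\big|\le0.1\max\{\|h\|,\|h\|_{\mathcal A}/\sqrt k\},\qquad\sqrt q\,\|\Phi^Tv\|_{\mathcal A}^*\ge2\|v\|.\tag{10}$$
After division of $\Phi$ by $1.1$, the normalization and (8) hold. So does the eigenvalue condition, with $\mu=2/3$, whenever $2K\le k$.

Let $x^\star$ consist of the $2r$ largest terms of $x$. It has order $16r$ and satisfies (2), and $2K\le k$ if $c$ is small. The tail has atomic norm at most $E_r(x)$ and Euclidean norm at most $E_r(x)/\sqrt r$. By (10), it adds at most $CE_r(x)/\sqrt r$ to the noise, and $\|\Phi(x_0-x^\star)\|\le C\|x_0-x^\star\|$. Now apply Theorems 4.1 and 4.4. □

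### 5.3. Failure of the Forward Scheme

**Theorem 5.2.** *Let $r\ge4$. For every $\rho>1$ outside a finite set depending on $r$, there are a square matrix $x^\star$ of rank $r$ and a map $\Phi$ with one-dimensional kernel such that:*

*(a) $\big|\|\Phi h\|^2-\|h\|^2\big|\le(2k/r^2)\|h\|^2$ for every $k$ and every $h$ of rank at most $k$.*

*(b) With $y=\Phi x^\star$, $\tau=\rho\|x^\star\|_{\mathcal A}$, $x_0=0$, and a suitable rule for ties, forward steps alone converge to a matrix other than $x^\star$.*

*The value $\rho=1.1$ is allowed whenever $5\nmid r$.*

For fixed $\rho,\eta$ and large $r$, part (a) implies the hypotheses of Theorem 4.1 after rescaling, because $K=O(r)$. The plain forward-backward algorithm therefore recovers $x^\star$ on the same instance.

In the construction, each selected atom is tilted slightly out of the range of $x^\star$. The squares of the tilts accumulate in a matrix of rank of order $r^2$, which we place in the kernel of $\Phi$.

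*Proof.* Put $\tau=\rho r$, $\alpha=1/\tau$, and $\beta_t=\tau\gamma_t$. Constants depend only on $r$ and $\rho$. Primes denote values after a step.

For the maps used below, the nonzero eigenvalues of $\Phi^T\Phi$ lie in $[\frac12,2]$, so $\lambda_t\asymp\|\Phi h_t\|$. Lemma 4.2 and (6), after rescaling, give $G_t\asymp\lambda_t^2$ and $\beta_t\asymp\lambda_t$. The loss thus decays geometrically, and
$$\sum_{l\ge t}\big(\lambda_l+\|x_{l+1}-x_l\|\big)\le C\lambda_t.\tag{11}$$

*Step 1: a diagonal model.* Run the forward scheme on the $\ell_1$ ball in $\mathbb R^r$, with $\Phi=I$ and target $\mathbf 1$. Index the coordinates by $0,\dots,r-1$, break ties by the smallest index, and put $d=\mathbf1-x$. We show by induction that $0\le x\le\mathbf1$, that $d\ne0$, and that the coordinate just selected is strictly the largest entry of $x$.

Let $i$ maximize $d_i$. Since $\|x\|_1\le r<\tau$ and $\tau>2$, the line search has $0<\gamma<1$. Hence $\langle d',\tau e_i-x\rangle=0$, and
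$$d_j'=1-(1-\gamma)x_j>0\quad(j\ne i),\qquad(\tau-x_i)d_i'=\sum_{j\ne i}d_j'x_j\ge0.$$
If $j$ was selected at the preceding step, then $\langle d,\tau e_j-x\rangle=0$ and $j\ne i$. Therefore
$$\tau(d_j'-d_i')=\gamma\big(\tau x_i+\tau x_j-\|x\|^2\big)>0,$$
because $\|x\|^2\le x_j\|x\|_1<\tau x_j$. The unselected entries keep their order, which completes the induction.

Thus step $t$ selects coordinate $t\bmod r$. For $t\ge r$ the choice is unique and $d_t>0$.

*Step 2: independence of the errors.* Let $V_i=\mathrm{span}\{d_t:t\equiv i\pmod r\}$. We claim that $\dim V_i\ge r-i$ for all but finitely many $\rho$.

The model obeys
$$x'=x+\beta(e_i-\alpha x),\qquad\beta=\frac{\langle d,e_i-\alpha x\rangle}{\|e_i-\alpha x\|^2}.$$
Each entry of $d_t$ is therefore a ratio of integer polynomials in $\alpha$ whose denominator has constant term 1. By induction on $t$, these functions satisfy
$$d_{kr+i,\,j}=\alpha^k\pi_k(j)\,1_{j\ge i}+O(\alpha^{k+1})\qquad(\alpha\to0),$$
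where
$$\pi_0(j)=1,\qquad\pi_1(j)=\sum_{l>j}\pi_0(l),\qquad\pi_{k+1}(j)=2\sum_{l>j}\pi_k(l)\quad(k\ge1).$$
Indeed, the update of coordinate $j$ in sweep $k$ leaves $d'_j=\alpha\langle d',x\rangle$. Its coefficient of $\alpha^{k+1}$ is $\sum_{l>j}\pi_k(l)$ if $k\ge1$, and zero if $k=0$. Each later step $l>j$ of the sweep adds $\alpha\beta x_j=\alpha^{k+1}\pi_k(l)+O(\alpha^{k+2})$.

Thus $\pi_k(j)=2^{k-1}\binom{r-1-j}{k}$ for $k\ge1$. Consider the determinant of $(d_{kr+i,j})$ over $0\le k<r-i$ and $i\le j<r$. By triangularity, the lowest nonzero coefficient of its numerator is a power of two, up to sign. It has finitely many roots, which proves the claim. By the rational root theorem, $\alpha=10/(11r)$ is not a root when $5\nmid r$.

*Step 3: a contraction estimate.* Fix an allowed $\rho$. Suppose that $d>0$, that $d_i\asymp\beta\asymp\lambda$, and that the relations
$$d_j'=d_j+\alpha\beta\ \ (j\ne i),\qquad d_i'=d_i-\beta+\alpha\beta,\qquad d_i'=\alpha\sum_jd_j'\tag{12}$$
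hold up to errors $O(\zeta\lambda)$, with $\zeta$ sufficiently small. The first and third give $d_i'\ge\alpha^2(r-1)\beta\ge c\lambda$.

If $\beta\le d_i$, then $d_i'\ge d_i-\beta$, so $(d_i-\beta)^2\le(1-\beta/d_i)d_id_i'$. If $\beta>d_i$, then $\beta-d_i\le\alpha\beta$, so
$$(d_i-\beta)^2\le\frac{d_id_i'}{(1-\alpha)(r-1)}\le\tfrac12d_id_i'.$$
In both cases $(d_i-\beta)^2\le(1-c)d_id_i'$. Consequently, for vectors $b,b'$ and $\varepsilon>0$,
$$b'=\Big(1-\frac\beta{d_i}\Big)b+O(\zeta\|b\|+\varepsilon\lambda)\quad\Longrightarrow\quad\frac{\|b'\|^2}{d_i'}\le(1-c)\frac{\|b\|^2}{d_i}+C\varepsilon^2\lambda.\tag{13}$$
In the model, (12) holds with $\zeta\to0$, since $x_t\to\mathbf1$.

*Step 4: the instance.* Along the model run, define $\hat b_j\in\mathbb R^r$ and $\hat Y_j\in\mathbb R^{r\times r}$, initially zero. When $i$ is selected, put $\hat z=(d-\hat b_i)/d_i$. Multiply all $\hat b_j$ and $\hat Y_j$ by $1-\gamma$. Then add $\beta\hat z$ to $\hat b_i$ and $\beta\hat z\hat z^T$ to $\hat Y_i$.

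For large $t$, the ratio $\|\hat b_j\|^2/d_j$ obeys (13) with $\varepsilon=1$ when $j$ is selected, and does not increase otherwise. By (11), its values at selection times are summable, and it tends to zero. Hence $\sum_t\beta_t\|\hat z_t\|^2<\infty$, and $\hat Y_i$ converges to a positive semidefinite matrix $S_i$.

Since $\prod_t(1-\gamma_t)>0$, the range of $S_i$ is spanned by the $\hat z_t$ with $t\equiv i$. This span is $V_i$, because $\hat b_i$ is a combination of the earlier such $\hat z_t$. Put $n_i=\dim V_i$ and $n=\sum_in_i\ge r(r+1)/2$. Choose $F_i\in\mathbb R^{n_i\times r}$ with $F_iS_iF_i^T=I$.

We work with square matrices indexed by $\{0,\dots,r-1\}\cup J$, where $J$ is a disjoint union of new index sets $J_i$ of sizes $n_i$. For small $\varepsilon>0$, let $x^\star$ be diagonal and zero on $J$, with
$$x^\star_{jj}=1+\sqrt\varepsilon\,\big(\tfrac{r-1}2-j\big)\qquad(0\le j<r).$$
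Its nuclear norm is $r$. With $\delta(h)=(h_{jj})_{0\le j<r}$, define $\Phi$ through
$$\|\Phi h\|^2=\|h\|^2-\frac{(\mathrm{tr}\,h_{JJ})^2}{n}+2\varepsilon\sum_i\big\langle F_i\delta(h),\,h_{J_i,i}+h_{i,J_i}^T\big\rangle.$$
This form has kernel spanned by the identity on $J$, and its other eigenvalues are $1+O(\varepsilon)$. Since $(\mathrm{tr}\,h_{JJ})^2\le k\|h\|^2$ for rank at most $k$, part (a) holds for small $\varepsilon$.

*Step 5: the run.* If $x_t$ is symmetric and block diagonal with blocks $\{i\}\cup J_i$, then so is $g_t$. We break ties in favor of a symmetric atom within one block, which preserves this form.

Write $d=-\delta(h_t)$, $b_i=(x_t)_{J_i,i}$, and $Y=(x_t)_{JJ}$. The gradient has entries
$$g_{jj}=-d_j+O\big(\varepsilon\max_i\|b_i\|\big),\qquad g_{J_i,i}=b_i-\varepsilon F_id,\qquad g_{JJ}=Y-\frac{\mathrm{tr}\,Y}{n}I.$$
When the selected atom is $vv^T$, with $v$ proportional to $(1,z)$ in block $i$, the eigenvector equation reads
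$$(\lambda I+g_{J_iJ_i})z=\varepsilon F_id-b_i.\tag{14}$$

Fix $t$ and let $\varepsilon\to0$. The gaps $\sqrt\varepsilon$ in $x^\star$ dominate the $O(\varepsilon)$ perturbation, so the first sweep follows the order of the model. The later choices of the model are strict. Induction using (14) shows that $d$ and $\gamma$ tend to their model values, and that
$$b_i/\varepsilon\to F_i\hat b_i,\qquad Y_{J_iJ_i}/\varepsilon^2\to F_i\hat Y_iF_i^T.\tag{15}$$

It remains to control late times. Put $Q=\sum_j\|b_j\|^2/d_j$. We choose a small $\xi>0$, then a large time $t_0$, and finally a small $\varepsilon\le\xi$. By (11), we can ensure $\lambda_t\le\xi$ for all $t\ge t_0$. Suppose that at such a time $\lambda\ge\xi\varepsilon^2$ and
$$d>0,\qquad Q+\|Y-\varepsilon^2I\|\le\xi^2\varepsilon^2.\tag{16}$$

Since $\|d\|\le C\lambda$, we have $\|b_j\|=O(\sqrt\xi\lambda)$ and $\|g_{JJ}\|=O(\xi\lambda)$. Thus $g=-(\mathrm{diag}(d)\oplus0)+O(\sqrt\xi\lambda)$. The selected atom has the form in (14), with
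$$d_i=(1+O(\sqrt\xi))\lambda,\qquad z=-b_i/d_i+O\big(\sqrt\xi\,\|b_i\|/d_i+\varepsilon\big).$$
This atom is $e_ie_i^T+O(\sqrt\xi)$, and $x_t=(I_r\oplus0)+O(\sqrt\xi)$. The update and the line search condition $\langle g',vv^T-\alpha x_t\rangle=0$ give (12) with $\zeta=\sqrt\xi$. In particular, $d'>0$.

The new column $b_i'=(1-\gamma)b_i+\beta z/(1+\|z\|^2)$ satisfies the premise of (13), and the other summands of $Q$ do not increase. Hence
$$Q'\le Q-c\frac{\|b_i\|^2}{d_i}+C\varepsilon^2\lambda,\qquad\|Y'-Y\|\le\gamma\|Y\|+\beta\|z\|^2\le C\frac{\|b_i\|^2}{d_i}+C\varepsilon^2\lambda.$$
If these bounds hold from $t_0$ through $t$, summation and (11) yield
$$Q_{t+1}+\|Y_{t+1}-Y_{t_0}\|\le C(Q_{t_0}+\varepsilon^2\lambda_{t_0}).$$

By (15) and Step 4, our choices make $Q_{t_0}/\varepsilon^2$, $\lambda_{t_0}$, and $\|Y_{t_0}/\varepsilon^2-I\|$ as small as we wish. Therefore (16) holds from $t_0$ up to and including the first later time at which $\lambda_t<\xi\varepsilon^2$. By (11), the remaining movement is at most $C\xi\varepsilon^2$. The limit has $Y=\varepsilon^2(I+O(\xi))\ne0$, whereas $x^\star_{JJ}=0$. □

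## 6. CONCLUSIONS AND FURTHER RESEARCH

When the atomic norm bound overshoots, the backward step keeps the basis small and leads the iterates to the true signal, without refitting. For the nuclear norm, the forward scheme alone has no such guarantee. The error in our counterexample is very small, so it separates the methods in exact recovery but does not quantify the gap observed in [3].

Several questions remain. We do not know the best threshold for $\mu$ in Theorem 4.1. Our constants deteriorate as $\theta\to0$, and the exactly tuned radius is not covered. Theorem 5.2 does not address the $\ell_1$ norm. Finally, the moment problems of [3] fall outside (4), since nearby frequencies can share a large coefficient. They may require a backward step that merges atoms.

## 7. REFERENCES

[1] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Foundations of Computational Mathematics*, vol. 12, 2012.

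[2] A. Tewari, P. Ravikumar, and I. Dhillon, "Greedy algorithms for structurally constrained high dimensional problems," *NIPS*, 2011.

[3] N. Rao, P. Shah, S. Wright, and R. Nowak, "A greedy forward-backward algorithm for atomic norm constrained minimization," *ICASSP*, 2013.

[4] N. Rao, P. Shah, and S. Wright, "Forward-backward greedy algorithms for atomic norm regularization," arXiv:1404.5692.

[5] F. Cherfaoui, V. Emiya, L. Ralaivola, and S. Anthoine, "Recovery and convergence rate of the Frank-Wolfe algorithm for the m-EXACT-SPARSE problem," arXiv:1905.10443.

[6] M. Vogt, "On the differences between $L_2$Boosting and the Lasso," arXiv:1812.05421.

[7] Y. Luo, M. Spindler, and J. Kueck, "High-dimensional $L_2$-Boosting: Rate of convergence," arXiv:1602.08927.

[8] Tong Zhang, "Adaptive forward-backward greedy algorithm for learning sparse representations," *IEEE Transactions on Information Theory*, vol. 57, 2011.

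[9] J. Liu, R. Fujimaki, and J. Ye, "Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint," arXiv:1401.0086.

[10] Thomas Zhang, "Sparse optimization on general atomic sets: Greedy and forward-backward algorithms," arXiv:1912.11931.

[11] K. Axiotis and M. Sviridenko, "Local search algorithms for rank-constrained convex optimization," *ICLR*, 2021.

[12] T. Blumensath and M. Davies, "Iterative hard thresholding for compressed sensing," *Applied and Computational Harmonic Analysis*, vol. 27, 2009.

[13] R. Berinde and P. Indyk, "Sequential sparse matching pursuit," *Allerton Conference*, 2009.

[14] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li, "Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls," arXiv:1708.02105.

[15] D. Garber, "Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity," arXiv:2608.09569.

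[16] J. Guélat and P. Marcotte, "Some comments on Wolfe's 'away step'," *Mathematical Programming*, vol. 35, 1986.

[17] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Foundations of Computational Mathematics*, vol. 10, 2010.

[18] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Transactions on Information Theory*, vol. 59, 2013.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
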